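# The Statistical Price of Memoryless Safety Masks in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Action masking aims to learn safety independently of the reward: a mask should keep the safest policies available and exclude dangerous behavior. We determine, up to logarithmic factors, how many episodes this takes in finite MDPs where every policy terminates. Consider $S\ge7$ states, $A\ge3$ actions, expected episode length at most $H\gtrsim\log S$, and minimal unsafe probability at most $p\in(0,1/2]$. We require that every agent obeying the mask come within $\varepsilon$ of the minimal unsafe probability, and that each safest policy be blocked with probability at most $\beta\le1/100$. For $\varepsilon\lesssim p/S$, masks that depend only on the current state need $\widetilde\Theta(SApH^2/\varepsilon^2)$ episodes, whereas masks with memory need $\widetilde\Theta(SAp\min\{H,S,\log(1/\beta)\}^2/\varepsilon^2)$. Thus, without a bound on episode length, no fixed number of episodes suffices for a memoryless mask, although the optimal mask is itself memoryless. For constant $\beta>0$, one randomly updated bit of memory reduces the cost to $\widetilde O(SAp/\varepsilon^2)$, with no dependence on $H$, even logarithmic.

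## 1. Introduction

In safety-critical reinforcement learning (RL), avoiding a crash comes before earning reward. The MAXSAFE framework of Fan et al. (2025) formalizes this order: minimize the undiscounted probability of reaching an unsafe state, then maximize return among the minimizers. Its solution is modular. A safety critic defines a mask containing the safest actions at each state, and any reward learner can work inside that mask.

The question is whether such a mask can be learned from a finite amount of experience. Fan et al. show that a single threshold for all states can fail, and replace it by a state-dependent threshold. Their convergence theorem is asymptotic, and it needs a tolerance smaller than the unknown gap between the safest actions and the others. With finite data, some tolerance is unavoidable. Without it, noise breaks ties between equally safe actions and may remove the rewarding one. With it, an agent can take a slightly unsafe action again and again.

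We show that no estimator or choice of thresholds resolves this conflict, and that memory does. The minimax number of episodes is $SAp/\varepsilon^2$ times the following factor, up to logarithms. The table assumes terminating MDPs, $\varepsilon\lesssim p/S$, and the parameter range (2) below.

| Mask | Blocking probability | Factor |
|---|---|---|
| Memoryless, possibly randomized | any $\beta\le1/100$ | $H^2$ |
| Arbitrary memory | $0$ | $\min\{H,S\}^2$ |
| Arbitrary memory | $0<\beta\le1/100$ | $\min\{H,S,\log(1/\beta)\}^2$ |
| One bit | $1/100$ | $1$ |

The need for memory is purely statistical, since in a known MDP a memoryless mask is exactly right. It also comes from unavoidable risk. If zero risk is known to be attainable, memoryless masks can be learned at a cost independent of $H$ (Proposition 5.4).

## 2. Related Work

**Lexicographic Safety.** Bozkurt et al. (2021), Skalse et al. (2022) and Fan et al. (2025) optimize reward over actions that are nearly optimal for a higher-priority objective, with asymptotic guarantees for sufficiently small tolerances. Srinivasan et al. (2020) use a fixed threshold. Our first lower bound covers all memoryless masks, however they are learned.

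**Almost-Sure Safety.** Classical shields exclude every violation (Alshiekh et al., 2018). Oh et al. (2025) prove that a least-restrictive filter of this kind loses no asymptotic return. Castellano et al. (2023) learn the almost-surely safe actions from failures. We quantify the cost of separating safety from reward when the filter must be learned and some risk is unavoidable.

**Probabilistic Shielding.** Jansen et al. (2020) mask actions by their relative risk. Heck et al. (2026) show that, even in a known MDP, a safe shield cannot in general admit every policy below a positive risk threshold. They also study shields that track accumulated risk. We ask only that the *safest* policies be admitted, which is easy in a known MDP. Remembering a safety budget is an established idea (Sootla et al., 2022; Hamel-De le Court et al., 2025), and our budget mask follows it. Hamel-De le Court et al. (2026) and Galesloot et al. (2026) construct shields from samples with high-probability guarantees. We know of no earlier minimax rates that separate learned masks by their memory.

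**Horizon-Free Exploration.** Horizon-independent guarantees for learning one policy are due to Li et al. (2021), Zhang et al. (2022) and Zhou et al. (2026). Our exploration rule combines the inverse-count bonus of Ménard et al. (2021) with the local updates of Efroni et al. (2019). Like Zhang et al. (2022), we show that only logarithmically many doublings of each visit count matter. Our lower bounds use the standard tree with a hidden arm as a component (see Domingues et al., 2021).

## 3. Preliminaries

An MDP has a set $\mathcal S$ of $S$ nonterminal states, a set $\mathcal A$ of $A$ actions, and an initial distribution $\rho$ on $\mathcal S$. It also has an unsafe terminal state $\bot$ (a *crash*) and a safe terminal state $\top$. For a pair $z=(s,a)$, let $P_zf$ be the expectation of $f$ at the next state. We write $\rho f$ similarly.

We assume that every policy terminates almost surely from every state. Without such an assumption, finitely many transitions cannot certify safety for all time (Yang et al., 2022). The *horizon* is the largest expected termination time $\mathbb E[T]$ over policies and starting states. It is finite, and total-cost problems in such MDPs have optimal stationary deterministic policies (Puterman, 1994).

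The *risk* of a policy is its probability of crashing. Let $\zeta(s)$ be the minimal risk from $s$, with $\zeta(\bot)=1$ and $\zeta(\top)=0$. The *gap* of a pair is $\Delta(z)=P_z\zeta-\zeta(s)\ge0$. Telescoping gives, for every policy,
$$\mathrm{risk}-\rho\zeta=\mathbb E\sum_{t<T}\Delta(z_t).\tag{1}$$
We call this quantity the *excess risk*. A policy is *safest* if its excess risk is zero, or equivalently if it almost surely uses only zero-gap pairs. The optimal mask of Fan et al. is $\{a:\Delta(s,a)=0\}$.

**Definition 3.1.** A *mask* offers a nonempty set $\mathcal C_t\subseteq\mathcal A$ at each step, based on $(s_0,a_0,\dots,s_t)$ and private randomness. It is *memoryless* if $\mathcal C_t$ is drawn afresh from a distribution that depends only on $s_t$. An agent sees the offered sets, and *obeys* the mask if $a_t\in\mathcal C_t$ for all $t$. The mask is *$(\varepsilon,\beta)$-valid* if:

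(1) (Safety). Every obedient agent has excess risk at most $\varepsilon$.

(2) (Permissiveness). Every safest policy, run while the mask watches, is *blocked* (has $a_t\notin\mathcal C_t$ for some $t$) with probability at most $\beta$.

Permissiveness is exactly what a reward-independent mask needs in order to preserve the MAXSAFE return.

**Lemma 3.2.** *Permissiveness holds if and only if, for every return $G$ mapping trajectories to $[0,1]$ and every safest policy $\pi$, some obedient agent has expected return at least $\mathbb E^\pi G-\beta$.*

The proof is in Appendix B.1.

Let $\mathfrak M(S,A,H,p)$ be the class of terminating MDPs with horizon at most $H$ and $\rho\zeta\le p$. The value $H=\infty$ means that no bound on the horizon is given. A learner knows the class, $\varepsilon$ and $\beta$. It plays $K$ episodes adaptively, during which it may crash, and then outputs a mask.

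Let $K_{\rm mem}$ be the least $K$ for which some learner outputs an $(\varepsilon,\beta)$-valid mask with probability at least $0.99$ on every MDP in the class. Define $K_{\rm ml}$ in the same way for memoryless masks.

## 4. The Sample Complexity of Action Masks

### 4.1. Minimax Rates

Below, $c$ and $C$ are sufficiently small and sufficiently large absolute constants. In this section we assume
$$S\ge7,\quad A\ge3,\quad C\log S\le H\le\infty,\quad 0<p\le\tfrac12,\quad 0\le\beta\le\tfrac1{100}.\tag{2}$$
Put $m=\min\{H,S,\log(1/\beta)\}$, with $\log(1/0)=\infty$.

**Theorem 4.1.** *Under (2), for $0<\varepsilon\le cp/S$,*
$$K_{\rm ml}=\widetilde\Theta\Big(\frac{SAp\,H^2}{\varepsilon^2}\Big),\qquad K_{\rm mem}=\widetilde\Theta\Big(\frac{SAp\,m^2}{\varepsilon^2}\Big).$$
*For $\beta>0$, a valid mask with one randomly updated bit of memory can be learned from $\widetilde O(SAp/(\beta\varepsilon)^2)$ episodes. The three hidden factors are fixed powers of $\log(SAH/\varepsilon)$, $\log(SA/\varepsilon)$ and $\log(SA/(\beta\varepsilon))$, respectively.*

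This follows from the next two theorems and Theorem 5.3.

### 4.2. Lower Bounds

**Theorem 4.2.** (Memoryless masks) *Under (2), if $H<\infty$ and $0<\varepsilon\le c\min\{1,pH\}$, then $K_{\rm ml}\ge cSApH^2/\varepsilon^2$. Consequently, if $H=\infty$, then $K_{\rm ml}=\infty$ for every $\varepsilon\le c$, however small $p>0$ is.*

The proof uses models that are hard to distinguish. In one, it is safest to pay a small risk to move to a second state. In another, it is safest to return from that state. A permissive mask must offer both moves, and a memoryless mask then lets the agent alternate between them about $H$ times.

**Theorem 4.3.** (Arbitrary masks) *Under (2), if $0<\varepsilon\le cp$, then $K_{\rm mem}\ge cSAp\,m^2/\varepsilon^2$.*

Here an agent makes about $m$ small mistakes. Each of its trajectories could nevertheless have come from a safest policy in a plausible model, where a better option lay on the branches that chance did not select. A coupling argument shows that a permissive mask must let most of these trajectories through.

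Both proofs are in Appendix A.

## 5. Learning Masks from a Certified Safety Critic

### 5.1. Exploration

Fix $0<\eta\le\lambda\le1/2$ and $0<\delta\le1/2$. Set
$$L=\Big\lceil C\log\frac{SA}{\eta\delta}\Big\rceil,\qquad B=(S+2)L,\qquad N=96B+\frac{8L}{\lambda},\qquad K=L\Big\lceil\frac{18SANL}{\eta}\Big\rceil .$$
Let $n(z)$ be the largest power of two not exceeding the number of observed transitions from $z$, or $0$ if there are none. Let $\widehat P_z$ be the empirical distribution of the first $n(z)$ of them. Define
$$\varphi(x)=\frac{3x-x^2}{2},\qquad d^2(\mu,\nu)=\sum_x\Big(\sqrt{\mu(x)}-\sqrt{\nu(x)}\Big)^2 .$$

> **Algorithm 1** Exploration with an uncertainty table
>
> **Initialize:** $U=1$ on $\mathcal S$ and $U=0$ on terminal states.
>
> **for** each step of $K$ episodes, at the current state $s$, **do**
> 1. Choose $a$ maximizing $Q(a)=\widehat P_{s,a}U+N/n(s,a)$, where $Q(a)=\infty$ if $n(s,a)=0$.
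> 2. Set $U(s)\leftarrow\min\{U(s),Q(a)\}$.
> 3. Execute $a$ and record the transition.
>
> **Return** $\widehat P$, $W=\varphi(U)$, and the *known states* $\mathcal K=\{s\in\mathcal S:U(s)<1\}$.

**Lemma 5.1.** *In every terminating MDP, with probability at least $1-\delta$, we have $\rho W\le\eta$, and every $z=(s,a)$ with $s\in\mathcal K$ satisfies, for $n=n(z)$,*
$$W(s)\ge\max\{P_zW,\widehat P_zW\}+\frac N{4n},\tag{3}$$
$$d^2(\widehat P_z,P_z)\le\frac Bn,\qquad |(\widehat P_z-P_z)\zeta|\le\sqrt{\frac{2L\operatorname{Var}_{P_z}\zeta}{n}}+\frac Ln.\tag{4}$$

The proof is in Appendix B.3. Neither the algorithm nor its number of episodes depends on the horizon.

### 5.2. The Critic

Set $v(\bot)=1$, and $v=0$ at all other states outside $\mathcal K$. For $s\in\mathcal K$, let $v(s)$ be the minimal probability under $\widehat P$ that the first state outside $\mathcal K$ is $\bot$. Define the estimated gap and the tolerance by
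$$\widehat\Delta(z)=\widehat P_zv-v(s),\qquad R=4(W+\lambda v)+\eta,$$
with $\widehat\Delta=0$ outside $\mathcal K$. Then $\widehat\Delta\ge0$, every state has an action with $\widehat\Delta=0$, and $\eta\le R<7$.

**Lemma 5.2.** *On the event of Lemma 5.1, $R\le6(W+\lambda\zeta)+\eta$. Moreover, there are functions $0\le u^+,u^-\le R$ such that, for all $z=(s,a)$ with $s\in\mathcal K$,*
$$\widehat P_zu^++\widehat\Delta(z)\le u^+(s)\quad\text{if }\Delta(z)=0,\tag{5}$$
$$\widehat P_zu^-+\Delta(z)/2\le u^-(s)+\widehat\Delta(z).\tag{6}$$

The proof is in Appendix B.4. Inequality (5) explains why memory helps. A single safest action may have an estimated gap as large as $R(s)$. Yet the same quantity bounds the expected *sum* of these gaps in the empirical model. A memoryless mask has to grant the allowance again at every step.

### 5.3. Four Masks

Let $\tau$ be the first time outside $\mathcal K$. We call $\widehat\Delta(z_t)$ the *cost* of step $t$. Put $R_j=2^j\eta$ and $J=\lceil\log_2(7/\eta)\rceil$. A time $t<\tau$ belongs to *stage* $j\in\{1,\dots,J\}$ if $R_{j-1}\le\max_{i\le t}R(s_i)<R_j$.

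Call a set $\mathcal D\subseteq\mathcal K\times\mathcal A$ *consistent* if some function $0\le u\le R$ satisfies
$$\widehat P_zu+\widehat\Delta(z)\le u(s)\quad\text{for all }z=(s,a)\in\mathcal D.\tag{7}$$
Computing $v$ and testing consistency are both linear programs.

- **Threshold mask.** Offer the actions with $\widehat\Delta(s,a)\le R(s)$. This mask is memoryless.
- **Consistency mask.** Remember the set $\mathcal D$ of pairs used at known states in this episode. Offer $a$ if $\widehat\Delta(s,a)=0$ or $\mathcal D\cup\{(s,a)\}$ is consistent.
- **Budget mask.** In stage $j$, offer the actions that keep the total cost of that stage at most $12R_j\lceil\log_2(J/\beta)\rceil$. From time $\tau$ on, offer every action.
- **One-bit mask.** Start with the bit off. While it is off, offer the actions with $\widehat\Delta\le\varepsilon/12$, and after step $t$ turn it on with probability $12\widehat\Delta(z_t)/\varepsilon$. Once it is on, offer only actions with $\widehat\Delta=0$.

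**Theorem 5.3.** *Let $0<\varepsilon\le p\le1$, $0<\beta\le1/100$ and $0<\delta\le1/2$. For each mask below there is a choice of $\eta$, with $\lambda=\eta/p$, such that Algorithm 1 uses*
$$\Big(\frac{SAp\,w^2}{\varepsilon^2}+\frac{S^2A\,w}{\varepsilon}\Big)\operatorname{polylog}\frac{SAw}{\varepsilon\delta}$$
*episodes, and the stated guarantee holds with probability at least $1-\delta$ on every MDP in $\mathfrak M(S,A,H,p)$.*

| Mask | Guarantee | $w$ |
|---|---|---|
| Threshold (for $H<\infty$) | $(\varepsilon,0)$-valid | $H$ |
| Consistency | $(\varepsilon,0)$-valid | $S$ |
| Budget | $(\varepsilon,\beta)$-valid | $\log(1/\beta)$ |
| One-bit | $(\varepsilon,\beta)$-valid | $1/\beta$ |

The proof is in Appendix B.5. The one-bit mask defines an MDP with $2S$ states and state-dependent action sets, so ordinary masked Q-learning can be run inside it. Every episode of that reward learning has excess risk at most $\varepsilon$. By Lemma 3.2, the best available normalized return is at least the MAXSAFE optimum minus $\beta$.

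**Proposition 5.4.** *On $\mathfrak M(S,A,\infty,0)$, for $0<\varepsilon\le1$, a memoryless $(\varepsilon,0)$-valid mask can be learned from $\widetilde O(S^2A/\varepsilon)$ episodes, with no dependence on the horizon.*

The proof is in Appendix B.6.

## 6. Conclusions

In terminating tabular MDPs with unavoidable risk, restricting a learned mask to the current state costs a factor of order $H^2$ in episodes. One bit removes this factor if a small constant blocking probability is acceptable. If no safest policy may ever be blocked, the best possible factor is $\min\{H,S\}^2$.

These rates are tight up to logarithms in the range of Theorem 4.1. We have not shown that the term $S^2Aw/\varepsilon$ is necessary for larger $\varepsilon$. Our results also do not cover function approximation or safety during the initial exploration.

## A. Why Masks Are Hard to Learn

To *settle* means to end the episode, crashing with probability $p$. Any action that we do not describe settles.

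A *haystack* on $k$ states is an $A$-ary tree, filled level by level, with deterministic moves. Its $k(A-1)+1$ actions that lead to no child are called *arms*. Every arm settles, except possibly one *needle*, which ends the episode with crash probability $p-\theta$. Here $0<\theta\le p/2$. Passing through a haystack takes at most $1+\log_2k$ steps.

**Lemma A.1.** *Suppose an adaptive experiment makes at most $n$ pulls from a set of $M$ arms. Let $\mathbb P_0$ be its law when this set has no needle, and $\mathbb P_x$ its law when $x$ is the needle. Then $\Lambda_x=d\mathbb P_x/d\mathbb P_0$ satisfies*
$$\frac1M\sum_x\mathbb E_0|\Lambda_x-1|\le\sqrt{\frac{8n\theta^2}{Mp}}.$$

*Proof.* The Bernoulli divergence satisfies $\mathrm{kl}(p,p-\theta)\le\theta^2/((p-\theta)(1-p+\theta))\le4\theta^2/p$. Let $n_x$ count the pulls of $x$. Pinsker's inequality and the chain rule give $\mathbb E_0|\Lambda_x-1|\le\sqrt{8\theta^2\,\mathbb E_0n_x/p}$. Average over $x$ and use concavity. □

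### A.1. Proof of Theorem 4.2

Put $h=H/4\ge4$, $g=100\varepsilon/h$ and $\theta=2g$. The assumptions give $g\le1/h$ and $\theta\le p/2$. The MDP has an initial state $D$, a state $X$, and a haystack on $S-2$ states with $M\ge SA/3$ arms.

| State | Action | Effect |
|---|---|---|
| $D$ | pay | crash with probability $g$; otherwise move to $X$ |
| $D$ | free | move to $X$ with probability $1/2$; otherwise settle |
| $X$ | enter | move to the root of the haystack |
| $X$ | back | settle with probability $1/h$; otherwise move to $D$ |
| $D,X$ | wait | settle with probability $1/h$; otherwise stay |

The expected number of uses of *wait* and *back* together is at most $h$. The number of uses of *pay* and *free* exceeds that of *back* by at most one. Hence the horizon is at most $2h+3+\log_2S\le H$.

In the model $\mathcal M_0$ with no needle, $\zeta=p$ on $\mathcal S$. All gaps vanish except $\Delta(D,\text{pay})=g(1-p)\ge g/2$.

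In the model $\mathcal M_x$ with needle $x$, we have $\zeta(X)=p-\theta$. With safest continuation, *pay* has risk at most $p-\theta+g=p-\theta/2$, which is the risk of *free*. Waiting is strictly suboptimal because $\zeta(D)<p$. So a safest policy begins with *pay*. All these models lie in $\mathfrak M(S,A,H,p)$.

Let $E$ be the event that the learned memoryless mask offers *pay* at $D$ with probability at least $1-\beta$. Validity in $\mathcal M_x$ implies $E$.

**Claim.** Validity in $\mathcal M_0$ implies that $E$ fails.

*Proof of Claim.* In $\mathcal M_0$, every policy that never pays is safest. Playing *free* and then *back* shows that *back* is withheld at $X$ with probability at most $2\beta$.

Suppose *wait* is withheld with probability $\alpha$ at one of the two states. A safest policy can reach that state with probability at least $1/2$ and wait there until the episode ends. Therefore $\frac12\cdot\frac{\alpha}{\alpha+1/h}\le\beta$, which gives $\alpha\le1/h$.

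Now assume $E$. Consider the agent that plays *pay* or *back* whenever offered, and otherwise waits if it can. At each step it leaves $\{D,X\}$ with probability at most $2/h$. At any time $t\le h/4$, it is thus in $\{D,X\}$ with probability at least $1/2$.

From either state, it pays within two steps with probability at least $0.98\cdot\frac34\cdot0.99>\frac12$. There are at least $h/8$ even times in $[0,h/4]$, so it pays at least $h/32$ times in expectation. By (1), its excess risk is at least $gh/64>\varepsilon$. This contradicts validity and proves the claim.

A successful learner therefore has $\mathbb P_x(E)-\mathbb P_0(E)\ge0.98$ for every $x$. Each episode pulls at most one arm, so Lemma A.1 gives
$$K\ge\frac{Mp}{8\theta^2}\ge\frac{cSApH^2}{\varepsilon^2}.$$
The class with $H=\infty$ contains every finite-horizon class, which gives the last assertion. □

For deterministic masks, two ordinary discounted rewards already force this bound: the indicators of *pay* and of *back*. Suppose we ask only for safety and for a positive return whenever the MAXSAFE optimum is positive. The mask must then offer *pay* in $\mathcal M_x$ and *back* in $\mathcal M_0$, and the agent above never needs to wait.

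### A.2. Proof of Theorem 4.3

**Construction.** Set
$$\ell=\Big\lfloor\min\Big\{\frac S7,\frac H4,\log_4\frac1{25\beta}\Big\}\Big\rfloor,\qquad\theta=\frac{17\varepsilon}{\ell},\qquad g=\frac{\theta/3}{1-p+\theta/3}.$$
Then $\ell\ge\max\{1,cm\}$, $\theta\le p/2$ and $(1-g)^\ell\ge3/4$.

Layer $i\le\ell$ has states $D_i,X_{i1},X_{i2},X_{i3}$ and three haystacks, each on $\lfloor(S/\ell-4)/3\rfloor$ states. Each haystack has $M\ge SA/(28\ell)$ arms. Any remaining states are unreachable. Episodes start at $D_1$, and moving to $D_{\ell+1}$ means settling.

- At $D_i$, *skip* moves to $D_{i+1}$. The action *try* crashes with probability $g$, and otherwise moves to a uniformly random $X_{ij}$.
- At $X_{ij}$, *enter* moves to the $j$th haystack of layer $i$, and *continue* moves to $D_{i+1}$.

The horizon is at most $2\ell+1+\log_2S\le H$. Independently in each layer, place one needle uniformly among its $3M$ arms. Let $\sigma_i\in\{1,2,3\}$ index the haystack containing it.

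Since $g+(1-g)(p-\theta/3)=p$, backward induction gives $\zeta(D_i)=p$. Both *skip* and *try* have gap zero. At $X_{ij}$, *continue* has gap $\theta$ if $j=\sigma_i$, and gap zero otherwise.

Fix a successful learner and include its randomness in the data. The likelihood factors over layers, so the $\sigma_i$ are independent given the data. The posterior probability of $\sigma_i=j$ is proportional to $\bar\Lambda_{ij}$, the average of $\Lambda_x$ over the arms of that haystack.

Call a layer *open* if its three posterior probabilities are all at most $2/3$. Let $I$ be the set of open layers, and put $\xi=\sqrt{32K\theta^2/(3\ell Mp)}$.

**Claim.** $\Pr[|I|<\ell/2]\le28\xi$.

*Proof of Claim.* Fix $i$, and stop the learner before it exceeds $4K/\ell$ pulls in layer $i$. Let $\mathbb P_0$ be the stopped law with that layer's needle removed. Lemma A.1 gives $\sum_j\mathbb E_0|\bar\Lambda_{ij}-1|\le3\xi$.

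Hence some $\bar\Lambda_{ij}$ lies outside $[\frac12,\frac32]$ with $\mathbb P_0$-probability at most $6\xi$. By the same lemma, the true stopped law is within total variation $\xi/2$ of $\mathbb P_0$. If all three averages lie in that interval, the layer is open.

Thus, with probability at most $7\xi$, layer $i$ receives at most $4K/\ell$ pulls and is not open. By Markov's inequality, the number of such layers exceeds $\ell/4$ with probability at most $28\xi$. At most $\ell/4$ layers receive more than $4K/\ell$ pulls. This proves the claim.

For $y\in\{1,2,3\}^I$, let *route $y$* be the following sequence of states and actions. It skips the layers outside $I$. In each layer $i\in I$, it tries, lands at $X_{iy_i}$, and continues. Let $b(y)$ be the probability that the learned mask withholds an action of this route, and let $\bar b$ be the average of $b(y)$ over all routes.

**Claim.** $\Pr[\bar b>1/6]\le0.3$.

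*Proof of Claim.* A distribution on three points with all masses at most $2/3$ can be coupled with the uniform distribution so that the two variables always differ. Indeed, in the weighted Hall condition, one point has admissible partners of total mass $2/3$, and any larger set has partners of total mass $1$.

Given the data, use these couplings independently to draw $Y_i\ne\sigma_i$ for $i\in I$. Then $Y$ is uniform given the data, so $\mathbb E\,b(Y)=\mathbb E\,\bar b$.

Consider the policy that tries exactly in the layers of $I$, goes to the needle if it lands at $X_{i\sigma_i}$, and otherwise continues. It is safest, and it follows route $Y$ with probability $((1-g)/3)^{|I|}\ge4^{-\ell}$. Validity therefore forces $b(Y)\le4^\ell\beta\le1/25$. It follows that $\mathbb E\,\bar b\le1/25+1/100=1/20$. Markov's inequality proves the claim.

Suppose now that $|I|\ge\ell/2$ and $\bar b\le1/6$. Consider the obedient agent that, until first blocked, tries exactly in the layers of $I$ and always continues. Counting only completed routes in (1), its excess risk is at least
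$$\frac34\,3^{-|I|}\sum_y(1-b(y))\,\theta\,\big|\{i\in I:y_i=\sigma_i\}\big|\;\ge\;\frac34\,\theta|I|\Big(\frac13-\bar b\Big)\;\ge\;\frac{\theta\ell}{16}>\varepsilon.$$
So the mask is invalid. Success thus requires $0.99\le28\xi+0.3$, and hence $\xi\ge1/50$. This gives $K=\Omega(\ell Mp/\theta^2)=\Omega(SAp\,m^2/\varepsilon^2)$. □

## B. Theoretical Proofs

### B.1. Proof of Lemma 3.2

If the mask is permissive, imitate $\pi$ until it is first blocked. This loses at most $\beta$ in expected return.

Conversely, let $\pi$ be deterministic and safest, and let $G$ indicate that every action agrees with $\pi$. An obedient agent earns at most $1-\Pr[\pi\text{ is blocked}]$, so $\pi$ is blocked with probability at most $\beta$. A randomized safest policy is a mixture of deterministic policies, almost all of which are safest. □

### B.2. Two Auxiliary Lemmas

Let $\chi(x)=1-\varphi(1-x)$. Both $\varphi$ and $\chi$ fix $0$ and $1$, and their derivatives on $[0,1]$ lie in $[\frac12,\frac32]$.

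**Lemma B.1.** *Let $f$ take values in $[0,1]$, and let $d=d(\mu,\nu)$. Then*
$$|\mu f-\nu f|\le d^2+2d\sqrt{\operatorname{Var}_\nu f},\qquad \nu\varphi(f)\le\varphi(\mu f)+6d^2,\qquad \nu\chi(f)\ge\chi(\mu f)-6d^2.$$

*Proof.* Write $\mu-\nu=(\sqrt\mu-\sqrt\nu)^2+2(\sqrt\mu-\sqrt\nu)\sqrt\nu$. Summing against $f-\nu f$ and applying Cauchy–Schwarz gives the first inequality. With $\sigma^2=\operatorname{Var}_\nu f$, we then have
$$\nu\varphi(f)=\varphi(\nu f)-\tfrac12\sigma^2\le\varphi(\mu f)+\tfrac32d^2+3d\sigma-\tfrac12\sigma^2\le\varphi(\mu f)+6d^2.$$
Applying this to $1-f$ gives the third inequality. □

The next lemma is a discrete form of an argument of Khas'minskii (1959). The history at time $t$ includes $a_t$.

**Lemma B.2.** *Let $F\ge0$ and $b>0$, and let $t_0\le t_1\le\tau$ be stopping times. Suppose that $P_{z_t}F+\widehat\Delta(z_t)\le F(s_t)\le b$ whenever $t_0\le t<t_1$. For every integer $k\ge0$, given the history at $t_0$, the total cost of these steps is at least $3kb$ with probability at most $2^{-k}$.*

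*Proof.* Each step costs at most $b$. By telescoping, the expected remaining cost is always at most $b$. Split the steps into blocks, closing a block as soon as its cost reaches $2b$. Each block costs less than $3b$, and it closes with conditional probability at most $1/2$. A total of $3kb$ requires at least $k$ closed blocks. □

### B.3. Proof of Lemma 5.1

Let $f_s(x)$ be the minimal probability, starting from $x$, of terminating before visiting $s$. In particular, $f_s(s)=0$, and $f_s=1$ on terminal states. For $z=(s,a)$, put $q_z=P_zf_s$. Then $q_z>0$, since otherwise some policy would return to $s$ forever.

Each use of $z$ is the episode's last visit to $s$ with conditional probability at least $q_z$. So the expected number of uses in $K$ episodes is at most $K/q_z$.

Call the data observed so far *good* if the following hold for every $z=(s,a)$:

- (G1) The pair has been used at most $4SAK/(\delta q_z)$ times.
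- (G2) The sum of $f_s$ over its observed successors with sample index at most $1/q_z$ is at most $L$.
- (G3) For every power of two $n>1/q_z$ that its count has reached, its first $n$ samples satisfy (4).

Bad data never become good again. Since $K=O(S^2AL^3/\eta^2)$ and $C$ is large, the interval $(1/q_z,\,4SAK/(\delta q_z)]$ contains at most $L$ powers of two.

**Claim.** The data remain good throughout with probability at least $1-\delta/2$.

*Proof of Claim.* Draw an i.i.d. sequence of successors for each pair in advance. By Markov's inequality, (G1) fails for some pair with probability at most $\delta/4$.

The full sum in (G2) has independent terms in $[0,1]$ and mean at most $1$. It therefore exceeds $L$ with probability at most $e^{2-L}$.

For a fixed $n$, consider a transition probability $x$ and its estimate $\hat x$. Chernoff's bound gives $(\sqrt{\hat x}-\sqrt x)^2\le\mathrm{kl}(\hat x,x)\le L/n$, except with probability $2e^{-L}$. Summing over successors gives the first part of (4). The second part is Bernstein's inequality, which fails with probability at most $2e^{-L}$.

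The total failure probability is at most $\delta/4+SA\,(e^2+L(2S+6))\,e^{-L}\le\delta/2$. This proves the claim.

**Claim.** While the data are good, every $z=(s,a)$ with $U(s)<1$ satisfies $n(z)>1/q_z$ and (3), for the current $W=\varphi(U)$. Moreover,
$$U(s)=1\ \Longrightarrow\ 1-U\le2f_s.\tag{8}$$

*Proof of Claim.* We first show that the first assertion implies (8). It gives $W(x)\ge P_{x,a}W$ for every pair, since this is trivial when $W(x)=1$. If $W(s)=1$, optional stopping yields $W\ge1-f_s$. Hence $1-U\le2(1-W)\le2f_s$.

We prove the first assertion by induction on time. It is vacuous initially. Suppose the current state has $U(s)=1$ and an action with $n=n(z)\le1/q_z$. If $n=0$, then $Q(a)=\infty$. Otherwise, (8) and (G2) give
$$Q(a)\ge1-2L/n+N/n\ge1.$$
So $U(s)$ can fall below $1$ only after all actions at $s$ have $n(z)>1/q_z$.

Now take any $z=(s,a)$ with $U(s)<1$. Let $n^\circ\le n(z)$ and $\widehat P^\circ$ be its count and estimate when $U(s)$ last decreased. Since $U$ only decreases, the current table satisfies $U(s)\ge\widehat P^\circ U+N/n^\circ$.

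For $P'\in\{P_z,\widehat P_z\}$, (G3) and the triangle inequality give $d^2(\widehat P^\circ,P')\le4B/n^\circ$. By Lemma B.1 and $N\ge96B$,
$$W(s)\ge\varphi(\widehat P^\circ U)+\frac N{2n^\circ}\ge P'W-\frac{24B}{n^\circ}+\frac N{2n^\circ}\ge P'W+\frac N{4n(z)}.$$
This proves the claim, and hence (3) and (4).

It remains to bound $\rho W$. Number the steps of the whole run consecutively. Let $G_t=\chi(U)$ just before step $t$, and let $s'_t$ be that step's successor. The value of $G$ at the start of an episode equals the sum, over the steps of that episode, of
$$[G_t(s_t)-G_{t+1}(s_t)]+[G_{t+1}(s_t)-G_t(s'_t)]+[G_t(s'_t)-G_{t+1}(s'_t)].$$
By monotonicity, the first and third brackets each total at most $S$ over the run. While the data are good, we bound the conditional mean of the middle bracket in two cases, writing $z=z_t$.

- If $n(z)\le1/q_z$, then (8) gives $1-G_t\le3f_{s_t}$, so the mean is at most $3q_z$. This happens at most $3/q_z$ times for each pair.
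- If $n=n(z)>1/q_z$, the update rule and Lemma B.1 bound the mean by $3N/(2n)+6B/n\le2N/n$. Each value of $n$ is used at most $n$ times, and at most $L$ values occur.

These conditional means therefore sum to at most $SA(9+2NL)$ over any set of such steps.

Split the run into $L$ blocks of $K'=K/L$ episodes. In a block, stop the sum if the data become bad, which leaves a remainder of at most $1$. Consider the episodes of the block that begin with good data. Given the past, the expected sum of their starting values of $G$ is at most
$$2S+1+SA(9+2NL)\le3SANL.$$
We have $\chi(U)\ge W/3$, and $W$ only decreases. So the conditional probability that the block ends with good data and $\rho W>\eta$ is at most $9SANL/(K'\eta)\le1/2$. If the run ends in that way, then so does every block. This has probability at most $2^{-L}\le\delta/2$. □

### B.4. Proof of Lemma 5.2

Put $\omega=\zeta-\zeta^2$ and $Y=W+\lambda\omega$. Fix $z=(s,a)$ with $s\in\mathcal K$, and write $n=n(z)$ and $\sigma^2=\operatorname{Var}_{P_z}\zeta$.

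The map $x\mapsto x-x^2$ is $1$-Lipschitz on $[0,1]$. Therefore $P_z\omega\le\omega(s)+\Delta(z)-\sigma^2$ and $\operatorname{Var}_{P_z}\omega\le\sigma^2$. Lemma B.1 and (4) give
$$\widehat P_z\omega\le\omega(s)+\Delta(z)-\frac{\sigma^2}2+\frac{3B}n.$$
Combining this with (3), and then using (4),
$$Y(s)-\widehat P_zY+\lambda\Delta(z)\ \ge\ \frac{\lambda\sigma^2}2+\frac{2L}{\lambda n}\ \ge\ |(\widehat P_z-P_z)\zeta|.$$
Since $\lambda\le1/2$, it follows that
$$\widehat P_z(\zeta-Y)\ge(\zeta-Y)(s)+\Delta(z)/2,\tag{9}$$
$$\widehat P_z(\zeta+Y)\le(\zeta+Y)(s)\quad\text{if }\Delta(z)=0.\tag{10}$$

By (3), every policy leaves $\mathcal K$ in finite expected time under $\widehat P$. Outside $\mathcal K$ we have $|v-\zeta|\le Y$, because $v=\zeta$ on terminal states and $W=1$ on $\mathcal S\setminus\mathcal K$.

Apply optional stopping under $\widehat P$, first to (9) with a policy attaining $v$, and then to (10) with a zero-gap policy. This gives $|v-\zeta|\le Y$ everywhere. Hence
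$$u^+=\zeta+Y-v\qquad\text{and}\qquad u^-=v-\zeta+Y$$
lie between $0$ and $2Y$. Inequalities (5) and (6) restate (10) and (9).

Finally, $Y\le W+\lambda\zeta$ gives $\zeta\le2(v+W)$ and $v\le\frac32\zeta+W$. The first inequality implies $2Y\le4(W+\lambda v)\le R$. The second implies $R\le6(W+\lambda\zeta)+\eta$. □

### B.5. Proof of Theorem 5.3

Work on the event of Lemma 5.1, with $\lambda=\eta/p$. Lemma 5.2 gives $\rho R\le13\eta$. The process $W(s_t)$ is a supermartingale under every policy, so $\Pr[s_\tau\in\mathcal S]\le\eta$.

**Transfer to the true model.** For $0\le u\le R$, put $F_u=14\varphi(u/7)+4W$. Then $0\le F_u\le3u+4W\le4R$. For $s\in\mathcal K$ and $x,y\ge0$, we claim that
$$\widehat P_zu+x\le u(s)+y\quad\Longrightarrow\quad P_zF_u+x\le F_u(s)+3y.\tag{11}$$
Indeed, the bounds on $\varphi'$ give $14\varphi(\widehat P_zu/7)\le14\varphi(u(s)/7)+3y-x$. By Lemma B.1, replacing the left side with $14P_z\varphi(u/7)$ adds at most $84B/n(z)$. This is covered by $4(W(s)-P_zW)\ge96B/n(z)$.

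**From cost to risk.** Consider any agent, with excess risk $\mathcal E$ and total cost $Z=\sum_{t<\tau}\widehat\Delta(z_t)$. Apply (11) to (6) and telescope:
$$\tfrac12\,\mathbb E\sum_{t<\tau}\Delta(z_t)\le\rho F_{u^-}+3\,\mathbb EZ\le52\eta+3\,\mathbb EZ.$$
The gaps from time $\tau$ on contribute at most $\Pr[s_\tau\in\mathcal S]\le\eta$ to (1). Thus
$$\mathcal E\le6\,\mathbb EZ+105\eta.\tag{12}$$

**Claim.** Let $Z_j$ be the cost of stage $j$, and let $\Gamma\ge1$. Suppose that $\mathbb E[Z_j\mid\text{stage }j\text{ occurs}]\le\Gamma R_j$ for all $j$, and that $\Gamma J\eta\le\varepsilon/600$. Then $\mathcal E\le\varepsilon$.

*Proof of Claim.* The process $\zeta(s_t)$ is a bounded submartingale whose terminal mean is at most $p+\mathcal E$. By Lemma 5.2, the expectation of $R$ at any stopping time is therefore at most $13\eta+6\lambda\mathcal E$.

So stage $j$ occurs with probability at most $2(13\eta+6\lambda\mathcal E)/R_j$, and $\mathbb EZ\le2\Gamma J(13\eta+6\lambda\mathcal E)$. By (12) and $\varepsilon\le p$,
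$$\mathcal E\le261\,\Gamma J\eta+\frac{72\,\Gamma J\eta}{p}\,\mathcal E\le\frac\varepsilon2+\frac{\mathcal E}2.$$
This proves the claim.

**Threshold mask.** By (5), every zero-gap pair has $\widehat\Delta(z)\le R(s)$, so no safest policy is blocked. Each step of stage $j$ costs less than $R_j$, and the expected remaining duration is at most $H$. We may take $\Gamma=H$.

**Consistency mask.** By (5), every set of zero-gap pairs at known states is consistent. So no safest policy is blocked.

For safety, we show that few witnesses are needed in (7). Given $\mathcal D$, consider the problem of maximizing expected total cost under $\widehat P$ using only pairs in $\mathcal D$. Stopping is allowed at any time and is forced outside $\mathcal K$. Every policy in this problem terminates.

Its value $u_{\mathcal D}$ satisfies (7). By telescoping, it lies below every nonnegative solution of (7). Thus $u_{\mathcal D}\le R$ whenever $\mathcal D$ is consistent. Moreover, $u_{\mathcal D}$ is the value of a rule $\mathcal K\to\mathcal A\cup\{\text{stop}\}$. Hence a fixed family $\mathcal U$ of at most $(A+1)^S$ functions, all between $0$ and $R$, witnesses every consistent set.

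For $u\in\mathcal U$, let $Z_j^u$ be the cost of stage $j$ before the first pair in that stage that violates the inequality in (7) for $u$. At the last step before $\tau$ with positive cost, all pairs used so far form a consistent set. Therefore $Z_j\le\max_{u\in\mathcal U}Z_j^u$.

Apply (11), Lemma B.2 with $b=4R_j$, and a union bound:
$$\Pr[Z_j\ge12kR_j\mid\text{stage }j\text{ occurs}]\le\min\{1,(A+1)^S2^{-k}\}.$$
Summing over $k\ge0$ shows that we may take $\Gamma=12(S\log_2(A+1)+3)$.

**Budget mask.** Let $k=\lceil\log_2(J/\beta)\rceil$. By construction, we may take $\Gamma=12k$. Along a safest policy, (5) and (11) give
$$P_{z_t}F_{u^+}+\widehat\Delta(z_t)\le F_{u^+}(s_t)\qquad\text{for }t<\tau.\tag{13}$$
By Lemma B.2, such a policy exceeds the budget of a given stage with probability at most $2^{-k}$. It is therefore blocked with probability at most $J2^{-k}\le\beta$.

For these three masks, let $\eta$ be the largest power of $1/2$ with $\Gamma J\eta\le\varepsilon/600$. Then $1/\eta=\widetilde O(w/\varepsilon)$, and the claim gives safety.

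**One-bit mask.** Take $\eta=\beta\varepsilon/625$. An obedient agent incurs cost only while the bit is off. The probability that a step before $\tau$ turns the bit on is $12\,\mathbb EZ/\varepsilon$, so $\mathbb EZ\le\varepsilon/12$. Inequality (12) gives $\mathcal E\le\varepsilon$.

A safest policy is blocked before $\tau$ only if it chooses a cost above $\varepsilon/12$ or turns the bit on. At each step, this has conditional probability at most $12\widehat\Delta(z_t)/\varepsilon$. By (13), its expected total cost is at most $52\eta$. Including the event $s_\tau\in\mathcal S$, its blocking probability is at most $624\eta/\varepsilon+\eta\le\beta$.

In all four cases $\eta\le\lambda\le1/2$, and Algorithm 1 uses
$$K=O\Big(SAL^3\Big(\frac p{\eta^2}+\frac S\eta\Big)\Big)$$
episodes. This is the stated bound. Its first term dominates when $\varepsilon\le p/S$, which gives the upper bounds in Theorem 4.1. □

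### B.6. Proof of Proposition 5.4

Run Algorithm 1 with $\eta=\varepsilon/2$, $\lambda=1/2$ and $\delta=0.01$. At known states with $v(s)=0$, offer the actions with $\widehat P_zv=0$. At all other states, offer every action.

A safest policy uses only pairs whose successors all lie in $\{\zeta=0\}$. Every observed transition has positive true probability, so these pairs also keep the empirical model inside $\{\zeta=0\}$. Hence $v=0$ on this set, and no safest policy is blocked.

An obedient agent starts in $\{v=0\}$. It stays there up to time $\tau$ unless a transition falls outside the support of $\widehat P_z$. At each step, this has probability at most
$$d^2(\widehat P_z,P_z)\le B/n(z)\le W(s)-P_zW.$$
By telescoping, the total probability is at most $\rho W\le\eta$. Adding $\Pr[s_\tau\in\mathcal S]\le\eta$ bounds the risk by $\varepsilon$. □
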